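# Optimal fill and storage for incomplete Cholesky factorization on grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nested dissection and its matching lower bounds determine the size of an exact Cholesky factor of a grid problem. We prove the corresponding result for incomplete factors. Let $A$ be the standard $(2d+1)$-point Dirichlet diffusion matrix on a cubic grid with $n$ points, with coefficients bounded above and below. We minimize the number of nonzeros over all orderings and all triangular factors with relative spectral error at most $\varepsilon$. Up to constant factors, the minimum is $n\log\log(1/\varepsilon)$ in two dimensions and $n\log^2(1/\varepsilon)$ in three, until it reaches the size of an optimal exact factor. For $\varepsilon$ below a fixed negative power of $n$, we also determine the minimum in every higher dimension. From dimension five on, no ordering gives polylogarithmic fill per unknown. One explicit ordering attains all these bounds. Finally, consider adaptive precision incomplete Cholesky factorization with target accuracy $\varepsilon_a\le n^{-4}$, exact inner products, and arbitrary significand lengths. In three dimensions, its least storage over all orderings is of order $n\log(1/\varepsilon_a)\min\{n^{1/3},\log^2(1/\varepsilon_a)\}$ bits.

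**Key words.** sparse matrices, incomplete factorizations, nested dissection, lower bounds, screening effect, adaptive precision

**AMS subject classifications.** 65F05, 65F08, 65F50, 65N22, 65Y20

## 1. Introduction

We are interested in the memory needed to factorize a sparse symmetric positive definite matrix $A\in\mathbb R^{n\times n}$ to a prescribed accuracy. A threshold-based incomplete Cholesky (IC) factorization saves memory by discarding small entries. Lister, Mary, and Scott [14] save more by storing each remaining entry in a precision that depends on its magnitude. They bound the backward error and measure the storage experimentally. The storage is governed by the number of factor entries of each magnitude, and therefore by the ordering, whose influence on incomplete factorizations is well documented [5]. This raises the question of the best storage–accuracy tradeoff that any ordering can offer.

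For exact factorizations of grid problems, the answer has been known since the 1970s. Nested dissection gives $O(n\log n)$ nonzeros in two dimensions and $O(n^{4/3})$ in three, and no ordering does asymptotically better [6, 8, 10, 13]. These lower bounds count structural nonzeros. They do not apply once small entries may be dropped.

Several upper bounds are known for approximate factors. Symmetric diagonally dominant matrices have factors with $O(n)$ nonzeros at constant accuracy [12], and sampling gives nearly linear size with a factor $\varepsilon^{-2}$ at accuracy $\varepsilon$ [11]. For high accuracy, the best bound we know for elliptic problems is $O(n\log^d(n/\varepsilon))$ in dimension $d$, due to Schäfer, Sullivan, and Owhadi [19]; see also [18]. It rests on the *screening effect*: uneliminated points spread through the domain cause the factor entries to decay exponentially. In the nodal basis their theory requires the order of the operator to exceed $d$, so second-order problems need a multiresolution change of basis. Etter [7] combines nested dissection with a level-of-fill cutoff for matrices whose inverses decay exponentially at a rate independent of $n$, which excludes diffusion matrices. Low-rank formats [1, 2] compress the factor without making it sparse. We are not aware of a matching lower bound over all orderings for any of the sparse high-accuracy constructions.

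In this article, we determine the optimal fill for second-order diffusion problems on grids. The upper bound uses only a permutation. It lowers the fill per unknown from $\log^2(n/\varepsilon)$ to $\log\log(1/\varepsilon)$ in two dimensions, and from $\log^3(n/\varepsilon)$ to $\log^2(1/\varepsilon)$ in three. The lower bound holds for every sufficiently accurate triangular factor, however it was computed.

Section 2 describes and analyzes the ordering. Section 3 proves the lower bound. Section 4 applies both results to adaptive precision factorization, and section 5 concludes.

### 1.1. Setting and main result

Fix $d\ge2$ and $\Lambda\ge1$. Let $\Omega=\{1,\dots,m\}^d$, with $m\ge2$ and $n=m^d$. We write $u\sim v$ for nearest neighbors in $\mathbb Z^d$, and give each such edge a coefficient $\sigma_{uv}\in[1,\Lambda]$. Vectors on $\Omega$ are extended by zero. The symmetric matrix $A=(a_{uv})$ is defined by

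$$
x^TAx=\sum_{u\sim v}\sigma_{uv}(x_u-x_v)^2, \tag{1.1}
$$

where each edge is counted once. Thus $\|A\|_2\le\beta:=4d\Lambda$. The choice $\sigma\equiv1$ gives the Poisson matrix.

An *$\varepsilon$-factor* of $A$ consists of an ordering $\prec$ of $\Omega$ and a matrix $\widehat L$, lower triangular in that ordering, such that

$$
(1-\varepsilon)A\preceq\widehat L\widehat L^T\preceq(1+\varepsilon)A. \tag{1.2}
$$

Let $F(A,\varepsilon)$ be the least number of nonzeros in an $\varepsilon$-factor.

Throughout, $c$, $C$, their subscripted versions, and the constants implied by $\lesssim$, $\gtrsim$, $\asymp$, and $O(\cdot)$ are positive and depend only on $d$ and $\Lambda$. For $z\in\mathbb Z^d$ we write $|z|=\|z\|_\infty$. A cube of side $s$ has $s^d$ lattice points.

**Theorem 1.1.** *Let $A$ be given by (1.1), let $0<\varepsilon\le1/2$, and put $\rho=\log_2(1/\varepsilon)$. Then*

$$
F(A,\varepsilon)\asymp
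\begin{cases}
n\log(2\min\{m,\rho\}), & d=2,\\
n\min\{m,\rho^2\}, & d=3.
\end{cases}
$$

*For $d\ge4$ there is a constant $C_0\ge1$ such that, if $\varepsilon\le m^{-C_0}$, then*

$$
F(A,\varepsilon)\asymp
\begin{cases}
n\rho^4\log(2m/\rho^2), & d=4,\ \rho^2\le m,\\
n\rho^4m^{d-4}, & d\ge5,\ \rho^2\le m,\\
nm^{d-2}, & \rho^2>m.
\end{cases}
$$

Taking $\varepsilon=m^{-C_0}$ shows that the bound $O(n\log^d(n/\varepsilon))$ cannot be achieved by reordering alone when $d\ge4$.

All the cases come from one formula. Define

$$
N(R)=\min\{R^{d-1},\rho^2R^{d-2}\},\qquad
\Phi(t)=n\sum_{R\le t}\frac{N(R)^2}{R^d}, \tag{1.3}
$$

where the sum runs over $R=1,2,4,\dots$. Summing geometric series shows that every right-hand side in Theorem 1.1 is of order $\Phi(m)$. The exact theory has the same formula with the separator size $R^{d-1}$ in place of $N(R)$.

For a given ordering, $L=(\ell_{uv})$ denotes the exact Cholesky factor, and $J(v)=\{x:x\prec v\}$. For $J\subseteq\Omega$, the *Green's function* $G_J$ is $(A_{JJ})^{-1}$, extended by zero.

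## 2. An ordering for threshold-based factorization

### 2.1. Algorithm

The ordering uses walls and coarse lattices,

$$
W_r=\{v\in\Omega: r\text{ divides some coordinate of }v\},\qquad
\Gamma_k=\Omega\cap2^k\mathbb Z^d .
$$

Algorithm 2.1 first performs nested dissection inside cells of side about $\rho^2$, leaving a thin lattice of points uneliminated. It then eliminates the cell walls, and finally the lattice, from fine to coarse. The walls confine the fill in the first stage. The lattice makes it decay in the second.

> **Algorithm 2.1** (Screened dissection ordering).
>
> **Input:** $m$, $d$, and $\rho=\log_2(1/\varepsilon)\ge1$. **Output:** an ordering of $\Omega$.
>
> 1. Let $k_0\ge0$ be the least integer with $b:=2^{k_0d}\ge\min\{m,\rho^2\}$.
> 2. Set $K_{k_0}=W_b\cup\Gamma_{k_0}$, and $K_k=\Gamma_k$ for $k>k_0$.
> 3. *Stage 1.* For each power of two $r<b$, in increasing order, number the points of $W_r\setminus(W_{2r}\cup K_{k_0})$.
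> 4. *Stage 2.* For $k=k_0,k_0+1,\dots$, number the points of $K_k\setminus K_{k+1}$, which form *level $k$*.
>
> The order within each set is arbitrary.

### 2.2. Analysis

The upper bound needs no sign condition on $A$. In this section we assume only that $A$ is symmetric and

$$
a_{uv}=0\ \text{ if }|u-v|>1,\qquad \|A\|_2\le\beta,\qquad
x^TAx\ge\mathcal E(x):=\sum_{u\sim v}(x_u-x_v)^2 . \tag{2.1}
$$

**Theorem 2.1.** *Let $A$ satisfy (2.1) and let $0<\varepsilon\le1/2$. If $d\ge4$, assume also that $\varepsilon\le1/m$. For the ordering of Algorithm 2.1 there is a set $\mathcal S$ of $O(\Phi(m))$ positions such that*

*(i) $|\ell_{uv}\ell_{vv}|\le\varepsilon$ for $(u,v)\notin\mathcal S$;*

*(ii) $A$ has an $\varepsilon$-factor supported on $\mathcal S$.*

*Proof.* Fix $v$ and put $J=J(v)\cup\{v\}$. The vector $y=L^{-T}e_v$ is supported on $J$, and $Ay=Le_v$ agrees with $\ell_{vv}e_v$ on $J$. Hence

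$$
Le_v=\ell_{vv}\,AG_Je_v,\qquad \ell_{vv}\le\beta^{1/2}. \tag{2.2}
$$

*Stage 1.* Suppose that $v$ is numbered at scale $r$. Then $J$ is disjoint from $W_{2r}$, so $G_Je_v$ is supported inside one cell bounded by these walls. By (2.2), $\ell_{uv}=0$ for $|u-v|>2r$.

Every $u\succeq v$ belongs to $W_r\cup\Gamma_{k_0}$. The column therefore has $O(r^{d-1}+r^d/b)=O(r^{d-1})$ nonzeros, and we include them all in $\mathcal S$. Since $|W_r|\le dn/r$ and $b\le2^d\min\{m,\rho^2\}$, stage 1 contributes

$$
O\Big(n\sum_{r<b}r^{d-2}\Big)=O(\Phi(m))
$$

positions.

*Decay in stage 2.* Suppose that $v$ has level $k$. Then $J$ is disjoint from $\Gamma_{k+1}$. Put

$$
h_k^2=2^{kd}\quad(d\ge3),\qquad h_k^2=(k+1)4^k\quad(d=2).
$$

We claim that $\lambda_{\min}(A_{JJ})\gtrsim h_k^{-2}$.

Let $x$ be supported on $J$, and tile $\mathbb Z^d$ by cubes $B$ of side $s=2^{k+1}$. Each contains a point $o\in s\mathbb Z^d$, and $x_o=0$. Let $\mathcal E_B$ be the part of $\mathcal E$ on edges inside $B$. It has orthonormal cosine eigenvectors indexed by $j\in\{0,\dots,s-1\}^d$. Their entries are at most $(2/s)^{d/2}$ in modulus, and their eigenvalues are at least $4\|j\|_2^2/s^2$. Expanding $x$ in this basis and applying the Cauchy–Schwarz inequality gives, for $u\in B$,

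$$
x_u^2=(x_u-x_o)^2\le2^ds^{2-d}\Big(\sum_{j\ne0}\|j\|_2^{-2}\Big)\mathcal E_B(x).
$$

The sum is $O(s^{d-2})$ for $d\ge3$ and $O(\log s)$ for $d=2$. Summing over $u$ and $B$ yields $\|x\|_2^2\lesssim h_k^2\mathcal E(x)$, which proves the claim.

We now use the argument of Demko, Moss, and Smith [4]. Let $\alpha=\lambda_{\min}(A_{JJ})$. For each integer $t\ge1$, Chebyshev approximation gives a polynomial $p$ of degree less than $t$ with

$$
|\lambda^{-1}-p(\lambda)|\le2\alpha^{-1}e^{-2t\sqrt{\alpha/\beta}}\qquad(\alpha\le\lambda\le\beta).
$$

The entries of $p(A_{JJ})$ vanish at distance $t$ or more, so the right-hand side bounds the entries of $G_J$ at distance $t$. With (2.2), we obtain

$$
|\ell_{uv}|\le Ch_k^2e^{-c|u-v|/h_k}. \tag{2.3}
$$

Include in $\mathcal S$ the positions $(u,v)$ with $u\succeq v$ and

$$
|u-v|\le r_k:=C_*(\rho+k)h_k .
$$

Since $h_k\le2^{kd}$ and $\rho\ge1$, statement (i) holds when the constant $C_*\ge1$ is large enough.

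*Accuracy.* Form $\widehat L$ by removing the entries of $L$ outside $\mathcal S$ and adding each to the diagonal entry of its column, in the spirit of modified IC [9]. Then

$$
\big((L-\widehat L)^Tx\big)_v=\sum_{u:(u,v)\notin\mathcal S}\ell_{uv}(x_u-x_v).
$$

Writing a translation as a sequence of unit steps shows that $\|x_{\cdot+z}-x\|_2\le d|z|\,\mathcal E(x)^{1/2}$. We group the terms by level $k$ and by $z=u-v$, and apply (2.3):

$$
\begin{aligned}
\|(L-\widehat L)^Tx\|_2
&\le C\,\mathcal E(x)^{1/2}\sum_k h_k^2\sum_{|z|>r_k}|z|e^{-c|z|/h_k}\\
&\le C\,\|L^Tx\|_2\sum_kh_k^{d+3}e^{-cC_*(\rho+k)/2}.
\end{aligned}
$$

For $C_*$ large enough this is at most $(\varepsilon/3)\|L^Tx\|_2$, which implies (1.2).

*Size of stage 2.* We have $|K_k|\lesssim n2^{-kd}$. If $\rho^2>m$, then $b\ge m$, and stage 2 has at most $|K_{k_0}|^2\lesssim m^{2d-2}\lesssim\Phi(m)$ positions.

Suppose that $\rho^2\le m$, so that $b\asymp\rho^2$. Then $r_k\ge2^k$ and $r_{k_0}\ge\rho b^{1/2}\gtrsim b$. A ball of radius $r_k$ thus contains $O(2^{-kd}r_k^d)$ points of $K_k$. Consequently, level $k$ has

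$$
O(n2^{-kd})\text{ columns, each with }O\big(2^{-kd}\min\{r_k^d,n\}\big)\text{ positions.} \tag{2.4}
$$

For $d=2$ and $d=3$, respectively, the total is at most a constant times

$$
n\sum_{k\ge k_0}4^{-k}(k+1)(\rho+k)^2\lesssim n\log(2\rho),
\qquad
n\sum_{k\ge k_0}2^{-3k/2}(\rho+k)^3\lesssim n\rho^2 .
$$

Both bounds are $O(\Phi(m))$.

Finally, let $d\ge3$ and $\varepsilon\le1/m$. Every nonempty level has $k\lesssim\rho$. Put $R=\rho h_k\ge\rho^2$. Then (2.4) says that level $k$ has

$$
O(n\rho^2/R^2)\text{ columns, each with }O\big(\min\{\rho^2R^{d-2},\,n\rho^2/R^2\}\big)\text{ positions.} \tag{2.5}
$$

These values of $R$ form a geometric progression. A level with $R\le m$ contributes $O(nN(R)^2/R^d)$ positions. The levels with $R>m$ together contribute $O(n^2\rho^4/m^4)=O(N(m)^2)$. The total is again $O(\Phi(m))$. $\square$

**Remark 2.2.** The critical dimension can be read from (2.4). For $d\ge3$, a lattice of density $\theta$ screens at distance $\theta^{-1/2}$, as in the classical theory of finely perforated domains [17]. The corresponding level holds about $n\rho^d\theta^{2-d/2}$ positions. As the lattice thins, this count decreases for $d=3$, stays constant for $d=4$, and increases for $d\ge5$.

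## 3. A lower bound for all orderings

From now on $A$ is given by (1.1). The classical lower bounds find a dense block of order about $R^{d-1}$ in every cube of side $R$. We find a block of order about $N(R)$ in which all entries are *large*. Connectivity alone cannot give this, because a connection through a long narrow channel produces an exponentially small entry. We therefore measure connections by Green's functions.

### 3.1. Green's functions

Each $A_{JJ}$ is a nonsingular M-matrix, so $G_J\ge0$ entrywise. For distinct $u,v\in\Omega\setminus J$, define

$$
H_J(x,u)=\sum_{y\sim u}G_J(x,y)\sigma_{yu},\qquad
w_J(u,v)=-a_{uv}+\sum_{x\sim u}\sum_{y\sim v}\sigma_{ux}G_J(x,y)\sigma_{yv}.
$$

Then $-w_J(u,v)$ is the $(u,v)$ entry of the Schur complement left by eliminating $J$. In particular,

$$
|\ell_{uv}\ell_{vv}|=w_{J(v)}(u,v)\qquad(v\prec u). \tag{3.1}
$$

**Lemma 3.1.** *Let $J\subseteq J'\subseteq\Omega$. For $x\in J$ and all $y$,*

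$$
G_{J'}(x,y)=G_J(x,y)+\sum_{u\in J'\setminus J}H_J(x,u)\,G_{J'}(u,y). \tag{3.2}
$$

*Hence $G_J\le G_{J'}$, and $w_J(u,v)\le w_{J'}(u,v)$ for $u,v\notin J'$. If $J$ lies in a cube of side $R$, then*

$$
G_J(x,y)\le R^2,\qquad G_J(x,y)\ge R^{-2}G_J(x,z)G_J(z,y), \tag{3.3}
$$

$$
H_J(z,u)\ge R^{-2}G_J(z,x)H_J(x,u),\qquad w_J(u,v)\ge R^{-2}H_J(z,u)H_J(z,v). \tag{3.4}
$$

*Proof.* The vector $g=G_{J'}(\cdot,y)$ satisfies $Ag=e_y$ on $J$. Solving these equations for $g_J$ gives (3.2).

On a cube of side $R$, the Poisson matrix has least eigenvalue $4d\sin^2(\pi/(2R+2))\ge R^{-2}$. Thus $\lambda_{\min}(A_{JJ})\ge R^{-2}$, which gives the first inequality in (3.3). The second is trivial for $z\notin J$. For $z\in J$ it follows from

$$
0\le G_{J\setminus\{z\}}(x,y)=G_J(x,y)-\frac{G_J(x,z)G_J(z,y)}{G_J(z,z)}.
$$

Multiplying by the edge coefficients and summing over neighbors gives (3.4). $\square$

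### 3.2. Cubes with few obstacles

The next lemma limits the screening that $\nu$ uneliminated points can produce, wherever they are placed. Put $\gamma=2^{-d-4}$.

**Lemma 3.2.** *There are constants $c_1\le1$ and $C_1$ with the following property. Let $Q\subseteq\Omega$ be a cube whose side $R\ge2$ is a power of two. Let $X\subseteq Q$ satisfy $|X|\le\nu\le c_1R^{d-1}$. Then there is a set $U\subseteq Q\setminus X$ with $|U|\ge(1-\gamma)R^d$ such that*

$$
G_{Q\setminus X}(x,y)\ge\eta:=R^{-C_1}\exp\Big(-C_1\sqrt{\nu/R^{d-2}}\Big)\qquad(x,y\in U). \tag{3.5}
$$

The proof combines a discrete form of Moser's estimate for the logarithm of a positive supersolution [16] with a Poincaré inequality that permits jumps, an idea from [3]. We derive both.

*Proof.* Repeatedly divide the current cube into $2^d$ equal subcubes and select one containing the fewest points of $X$. This gives cubes $Q=B_R\supset B_{R/2}\supset\dots\supset B_1=\{z\}$, where $B_s$ has side $s$ and $|X\cap B_s|\le\nu(s/R)^d$. With $q_s=1+\nu s^2/R^d$, we have

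$$
s^{d-2}+|X\cap B_s|\le q_ss^{d-2},\qquad q_s\le1+c_1s. \tag{3.6}
$$

Let $s_0\ge4d/\gamma$ be a power of two, fixed below, and set $c_1=s_0^{-d}$. Put $D=Q\setminus X$ and $g=G_D(z,\cdot)$. We bound $g$ from below on most of $B_s$, by induction on $s$.

*Small cubes.* If $s\le s_0$, then $|X\cap B_s|\le c_1s^d/R<1$, so $B_s\subseteq D$. Since $Ag=e_z$ on $D$ and $g\ge0$, we have $g_z\ge1/\beta$, and $g_y\ge g_x/\beta$ whenever $y\in D$ and $x\sim y$. Hence $g\ge\beta^{-ds_0}$ throughout $B_s$.

*An energy estimate for $\log g$.* Let $s>s_0$. Obtain $B'$ from $B_s$ by removing a boundary layer of thickness $\theta=\lfloor\gamma s/(4d)\rfloor\ge\gamma s/(8d)$. Then $|B'|\ge(1-\gamma/2)s^d$. Define

$$
\varphi_x=\min\{1,\operatorname{dist}(x,\mathbb Z^d\setminus B_s)/\theta\}\quad(x\in D),\qquad \varphi_x=0\quad(x\notin D).
$$

Across an edge that does not meet $X\cap B_s$, the function $\varphi$ changes by at most $1/\theta$. Therefore (3.6) gives $\varphi^TA\varphi\le Cq_ss^{d-2}$.

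Let $\delta>0$, $p=g+\delta$, and $f=\log p$. For $x\in D$ we have $\sum_{y\sim x}\sigma_{xy}(p_x-p_y)\ge0$. Multiply by $\varphi_x^2/p_x$ and sum over $x$:

$$
0\le\sum_{x\sim y}\sigma_{xy}(p_x-p_y)\Big(\frac{\varphi_x^2}{p_x}-\frac{\varphi_y^2}{p_y}\Big)
=\varphi^TA\varphi-\sum_{x\sim y}\sigma_{xy}\,p_xp_y\Big(\frac{\varphi_x}{p_x}-\frac{\varphi_y}{p_y}\Big)^2 .
$$

On an edge inside $B'\setminus X$ we have $\varphi_x=\varphi_y=1$. Its term in the last sum is thus at least

$$
\frac{(p_x-p_y)^2}{p_xp_y}=4\sinh^2\frac{f_x-f_y}{2}\ge(f_x-f_y)^2 .
$$

At most $2d|X\cap B_s|$ other edges lie inside $B'$. It follows that

$$
\sum_{x\sim y,\ x,y\in B'}\min\{1,(f_x-f_y)^2\}\le Cq_ss^{d-2}. \tag{3.7}
$$

*From edges to pairs.* Join each ordered pair $x,y\in B'$ by the path that corrects the coordinates one after another. The path has at most $ds$ edges. Either $f$ changes by more than $1$ across one of them, or the Cauchy–Schwarz inequality applies without truncation. In both cases,

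$$
\min\{ds,(f_x-f_y)^2\}\le ds\sum_{uv\text{ on the path}}\min\{1,(f_u-f_v)^2\}.
$$

An edge of the path determines $d-1$ of the $2d$ coordinates of $(x,y)$. Each edge therefore lies on at most $s^{d+1}$ paths, and (3.7) yields

$$
\sum_{x,y\in B'}\min\{ds,(f_x-f_y)^2\}\le C_2\,q_ss^{2d}. \tag{3.8}
$$

The constant $C_2$ does not depend on $\delta$ or $s_0$.

*Induction step.* Put $C_3=2^{d+2}C_2/\gamma$ and $t_s=(C_3q_s)^{1/2}$. Now fix $s_0$ so that also $s_0\ge C_3$. By (3.6), $t_s^2\le2s\le ds$ for $s>s_0$.

Suppose that $g\ge\xi>0$ on at least a fraction $1-\gamma$ of $B_{s/2}$. Define

$$
P=\{x\in B':g_x\ge\xi\},\qquad Y=\{y\in B':g_y<\xi e^{-t_s}\}.
$$

Then $|P|\ge\big((1-\gamma)2^{-d}-\gamma/2\big)s^d\ge2^{-d-1}s^d$. For sufficiently small $\delta$, every pair $(x,y)\in P\times Y$ has $f_x-f_y\ge t_s$. Hence (3.8) gives $|P||Y|t_s^2\le C_2q_ss^{2d}$, so that $|Y|\le\gamma s^d/2$. Thus $g\ge\xi e^{-t_s}$ on at least a fraction $1-\gamma$ of $B_s$.

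The total loss in the exponent is

$$
\sum_st_s\le C_3^{1/2}\sum_s\Big(1+s\sqrt{\nu/R^d}\Big)\le T:=C_3^{1/2}\Big(\log_2R+2\sqrt{\nu/R^{d-2}}\Big).
$$

The set $U=\{x:g_x\ge\beta^{-ds_0}e^{-T}\}$ therefore has at least $(1-\gamma)R^d$ points. By (3.3), $G_D(x,y)\ge R^{-2}g_xg_y$. Since $R\ge2$, this proves (3.5) for a suitable $C_1$. $\square$

### 3.3. A dense block of large entries

We now stop the elimination just before some point becomes well connected, through eliminated points, to half of a cube. Lemma 3.2 will show that many uneliminated points must be blocking such a connection. The argument is a numerical analogue of the havens used to bound treewidth [20].

**Theorem 3.3.** *There is a constant $C_4$ with the following property. Let $Q\subseteq\Omega$ be a cube whose side $R\ge2$ is a power of two, and let $0\le\nu\le c_1R^{d-1}$. For every ordering of $\Omega$ there is a set $X\subseteq Q$ with $|X|>\nu$ such that*

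$$
|\ell_{uv}\ell_{vv}|\ge R^{-C_4}\exp\Big(-C_4\sqrt{\nu/R^{d-2}}\Big)\qquad(u,v\in X,\ v\prec u). \tag{3.9}
$$

*Proof.* Let $\eta$ be as in (3.5). Call $J\subseteq Q$ *permeable* if there is a point $z$ with $G_J(z,y)\ge\eta/2$ for at least $R^d/2$ points $y$. The empty set is not permeable. The set $Q$ is permeable, by Lemma 3.2 with no obstacles.

List $Q$ in elimination order. Let $J'$ be the shortest permeable initial segment, let $v_*$ be its last point, and put $J=J'\setminus\{v_*\}$. Then $J$ is not permeable.

*A fixed fraction of the cube is well connected in $J$.* Let $z'$ witness that $J'$ is permeable. By (3.2) and (3.3), at least $R^d/2-1\ge R^d/4$ points $y\in J$ satisfy

$$
\eta/2\le G_{J'}(y,z')\le G_J(y,z')+\Lambda R^2\sum_{x\sim v_*}G_J(y,x).
$$

Apply the pigeonhole principle to $z'$ and the $2d$ neighbors of $v_*$. We obtain a point $z$ and a set $Z\subseteq J$ such that

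$$
|Z|\ge\frac{R^d}{8d+4}>\gamma R^d,\qquad
G_J(z,x)\ge\eta_1:=\frac{\eta}{(4d+2)\Lambda R^2}\quad(x\in Z).
$$

*Many uneliminated points are well connected to $z$.* Define

$$
\eta_2=\frac{\eta\eta_1}{2R^{d+4}},\qquad X=\{u\in Q\setminus J:H_J(z,u)\ge\eta_2\}.
$$

Suppose that $|X|\le\nu$, and let $U$ be given by Lemma 3.2. Since $|U|+|Z|>R^d$, there is a point $x\in U\cap Z$. For $u\in Q\setminus(J\cup X)$, the first inequality in (3.4) gives

$$
H_J(x,u)\le\frac{R^2\eta_2}{\eta_1}=\frac{\eta}{2R^{d+2}} .
$$

Now apply (3.2) to $J\subseteq Q\setminus X$. For every $y\in U$,

$$
\eta\le G_{Q\setminus X}(x,y)\le G_J(x,y)+R^d\cdot\frac{\eta}{2R^{d+2}}\cdot R^2=G_J(x,y)+\frac\eta2 .
$$

Thus $J$ is permeable, a contradiction. We conclude that $|X|>\nu$.

*These points form the required block.* Let $u,v\in X$ with $v\prec u$. Every point of $J$ precedes $v$. By (3.1), Lemma 3.1, and the definition of $X$,

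$$
|\ell_{uv}\ell_{vv}|=w_{J(v)}(u,v)\ge w_J(u,v)\ge R^{-2}\eta_2^2 .
$$

The last expression is a constant times $\eta^4R^{-2d-14}$, which proves (3.9). $\square$

### 3.4. Counting the entries

**Proposition 3.4.** *There is a constant $C_0\ge1$ with the following property. Let $0<\varepsilon\le1/2$ and $m_\varepsilon=\min\{m,\varepsilon^{-1/C_0}\}$. For any ordering, put*

$$
\mu_v=1+\#\{u\succ v:|\ell_{uv}\ell_{vv}|\ge\varepsilon^{1/2}\}.
$$

*For every power of two $R\le m_\varepsilon$,*

$$
\#\{v:\mu_v\ge cN(R)\}\gtrsim nN(R)/R^d . \tag{3.10}
$$

*Moreover, $\sum_v\mu_v\gtrsim\Phi(m_\varepsilon)$.*

*Proof.* Take $C_0=\max\{1,4C_4\}$, and choose $c_2\le c_1$ with $C_4\sqrt{c_2}\le(\log2)/4$. We prove (3.10) with $c=c_2/2$. The case $R=1$ is immediate.

For $R\ge2$, apply Theorem 3.3 with $\nu=c_2N(R)\le c_2\rho^2R^{d-2}$. Each of the two factors on the right of (3.9) is at least $\varepsilon^{1/4}$. The values of $\mu_v$ on $X$, in elimination order, are therefore at least $|X|,|X|-1,\dots,1$. In particular, at least $\nu/2$ of them are at least $\nu/2$. Since $\Omega$ contains at least $n/(2R)^d$ disjoint cubes of side $R$, (3.10) follows.

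For $d\ge3$ we have $N(2R)\ge2N(R)$. The values $N(R)$ with $cN(R)\le\mu_v$ thus sum to $O(\mu_v)$, and

$$
\sum_v\mu_v\gtrsim\sum_{R\le m_\varepsilon}N(R)\,\#\{v:\mu_v\ge cN(R)\}\gtrsim\Phi(m_\varepsilon). \tag{3.11}
$$

For $d=2$ the same argument applies to the scales $R\le\rho^2$. The other scales contribute only $O(n)$ to $\Phi(m_\varepsilon)$, and $\sum_v\mu_v\ge n$. $\square$

It remains to show that an approximate factor cannot avoid these entries by changing others.

**Lemma 3.5.** *If $\widehat L$ is an $\varepsilon$-factor with $\varepsilon<1$, and $L$ is the exact factor in the same ordering, then*

$$
|\widehat\ell_{uv}\widehat\ell_{vv}-\ell_{uv}\ell_{vv}|\le\beta\varepsilon\qquad(u\succeq v).
$$

*Proof.* The two products are the $(u,v)$ entries of the Schur complements $\widehat S$ and $S$ obtained by eliminating $J(v)$ from $\widehat L\widehat L^T$ and $A$. The quadratic form of a Schur complement is obtained by minimizing over the eliminated variables. Hence (1.2) implies $(1-\varepsilon)S\preceq\widehat S\preceq(1+\varepsilon)S$, and $\|\widehat S-S\|_2\le\varepsilon\|S\|_2\le\beta\varepsilon$. $\square$

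*Proof of Theorem 1.1.* Theorem 2.1 gives $F(A,\varepsilon)\lesssim\Phi(m)$.

If $\varepsilon<\beta^{-2}$, then by Lemma 3.5 every $\varepsilon$-factor has at least $\mu_v$ nonzeros in column $v$. If $\varepsilon\ge\beta^{-2}$, then $m_\varepsilon$ is bounded, so $\Phi(m_\varepsilon)\lesssim n\le F(A,\varepsilon)$. In either case,

$$
F(A,\varepsilon)\gtrsim\Phi(m_\varepsilon). \tag{3.12}
$$

For $d\ge4$ the hypothesis gives $m_\varepsilon=m$. For $d=2$ and $d=3$ we have, respectively,

$$
\Phi(t)\asymp n\log(2\min\{t,\rho^2\}),\qquad \Phi(t)\asymp n\min\{t,\rho^2\}\qquad(t\ge1).
$$

Since $\varepsilon^{-1/C_0}=2^{\rho/C_0}\gtrsim\rho^2$, it follows that $\Phi(m_\varepsilon)\asymp\Phi(m)$. $\square$

**Remark 3.6.** Bound (3.12) holds in every dimension for all $\varepsilon\le1/2$. For $d\ge5$ it gives $F(A,\varepsilon)\gtrsim n\min\{m,\varepsilon^{-1/C_0}\}^{d-4}$. On large grids, the fill per unknown then grows at least as a power of $1/\varepsilon$.

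The usual measure of factorization work is the sum of the squared column counts. The same estimates determine its optimal order in three dimensions.

**Corollary 3.7.** *Let $d=3$, $\varepsilon\le m^{-C_0}$, and $\rho^2\le m$. The least sum of squared column counts of an $\varepsilon$-factor is of order $n\rho^6\log(2m/\rho^2)$. The pattern of Theorem 2.1 attains this order.*

*Proof.* If $\varepsilon\ge\beta^{-2}$, then $m$ is bounded and there is nothing to prove. Otherwise, use $N(R)^2$ as the weight in (3.11). This gives

$$
\sum_v\mu_v^2\gtrsim n\sum_{R\le m}N(R)^3/R^3\asymp n\rho^6\log(2m/\rho^2).
$$

For the upper bound, stage 1 contributes $O(\sum_{r<b}(n/r)r^4)=O(n\rho^6)$. By (2.5), each of the $O(\log(2m/\rho^2))$ levels with $R\le m$ contributes $O(n\rho^6)$. The remaining levels together contribute $O((n\rho^2/m^2)^3)=O(n\rho^6)$. $\square$

## 4. Adaptive precision incomplete Cholesky

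### 4.1. Algorithm

The factor in Theorem 2.1 was obtained from the exact one. We now show that, at high accuracy, the adaptive precision IC algorithm of [14] attains the optimal fill directly. We also determine its storage in bits.

Algorithm 4.1 is that algorithm with directed rounding. We idealize it in two ways. Operations other than storage are exact, and a binary format with $t$ significand bits is available for every $t\ge1$. Its relative rounding error is at most $\tau=2^{1-t}$.

> **Algorithm 4.1** (Adaptive precision IC with directed rounding).
>
> **Input:** $A$, an ordering, and a target accuracy $\varepsilon_a$. **Output:** $\widehat L$.
>
> For each $v$, in elimination order:
>
> 1. Compute $s_{uv}=a_{uv}-\sum_{x\prec v}\widehat\ell_{ux}\widehat\ell_{vx}$ for $u\succeq v$.
> 2. Obtain $\widehat\ell_{vv}$ by rounding $\sqrt{s_{vv}}$ upward, in the shortest format with $(2\tau+\tau^2)s_{vv}\le\varepsilon_a$.
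> 3. For $u\succ v$, set $\widehat\ell_{uv}=0$ if $|s_{uv}|\le\varepsilon_a$. Otherwise obtain $\widehat\ell_{uv}$ by rounding $s_{uv}/\widehat\ell_{vv}$ toward zero, in the shortest format with $\tau|s_{uv}|\le\varepsilon_a$.

### 4.2. Analysis

**Theorem 4.1.** *Let $A$ be given by (1.1) with $d\in\{2,3\}$. Let $0<\varepsilon_a\le n^{-4}$, put $\rho=\log_2(1/\varepsilon_a)$, and define*

$$
\mathcal B=\begin{cases}n\rho\log(2\min\{m,\rho\}),&d=2,\\ n\rho\min\{m,\rho^2\},&d=3.\end{cases}
$$

*(i) For every ordering, Algorithm 4.1 runs to completion, and $|\widehat L\widehat L^T-A|\le\varepsilon_a$ entrywise.*

*(ii) With the ordering of Algorithm 2.1 for $\varepsilon=\varepsilon_a$, the factor has $O(\Phi(m))$ nonzeros and occupies $O(\mathcal B)$ bits, including exponents and indices.*

*(iii) For every ordering, the significands alone occupy at least $c\mathcal B$ bits.*

*Proof.* We use the M-matrix comparison argument of [15]. Suppose that $\ell_{ux}\le\widehat\ell_{ux}\le0$ for all off-diagonal entries in the columns $x\prec v$. Comparing step 1 with the exact recurrence gives

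$$
s_{vv}\ge\ell_{vv}^2>0,\qquad \ell_{uv}\ell_{vv}\le s_{uv}\le0\quad(u\succ v). \tag{4.1}
$$

The rounding directions then imply $\widehat\ell_{vv}\ge\ell_{vv}$ and $\ell_{uv}\le\widehat\ell_{uv}\le0$. By induction, there is no breakdown and (4.1) holds for every $v$. For $u\succeq v$, the choice of formats ensures that

$$
|(\widehat L\widehat L^T-A)_{uv}|=|\widehat\ell_{uv}\widehat\ell_{vv}-s_{uv}|\le\varepsilon_a . \tag{4.2}
$$

This proves (i).

By (4.1), an off-diagonal entry is retained only if $|\ell_{uv}\ell_{vv}|>\varepsilon_a$. Theorem 2.1(i) then shows that $\widehat L$ is supported on $\mathcal S$. Since $|s_{uv}|\le\beta$, each significand has $O(\rho)$ bits. The retained entries have magnitudes between $c\varepsilon_a$ and $C$, and $\log_2n\le\rho$. Their exponents and indices therefore also take $O(\rho)$ bits each. The total is $O(\rho\,\Phi(m))=O(\mathcal B)$, which proves (ii).

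For (iii), we have $\|\widehat L\widehat L^T-A\|_2\le n\varepsilon_a$ by (4.2), and $\lambda_{\min}(A)\ge m^{-2}\ge n^{-1}$. Hence $\widehat L$ is an $\varepsilon$-factor with $\varepsilon=\varepsilon_a^{1/2}\ge n^2\varepsilon_a$. Replacing $\rho$ by $\rho/2$ changes $\Phi$ by at most a constant factor. Moreover, $\ell_{vv}^2\ge\lambda_{\min}(A)\ge\varepsilon_a^{1/4}$ for every $v$. By Proposition 3.4 and the end of the proof of Theorem 1.1, at least $c\Phi(m)$ positions therefore satisfy $|\ell_{uv}\ell_{vv}|\ge\varepsilon_a^{1/4}$.

At each of these positions, Lemma 3.5 and (4.2) give

$$
|s_{uv}|\ge\varepsilon_a^{1/4}-\beta\varepsilon_a^{1/2}-\varepsilon_a\ge\varepsilon_a^{1/2},
$$

provided that $\varepsilon_a\le(\beta+2)^{-4}$. The entry is then retained with $\tau\le\varepsilon_a^{1/2}$, so it has at least $\rho/2$ significand bits. If $\varepsilon_a>(\beta+2)^{-4}$, then $\mathcal B$ is bounded and (iii) is immediate. $\square$

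**Remark 4.2.** The proof of (iii) uses only (4.2) and the precision rule. It therefore also applies to rounding to nearest, whenever that variant completes. It is a lower bound for this rule, and not for arbitrary encodings of a factor.

**Remark 4.3.** The proofs of (i) and (ii) remain valid if all retained entries use a single format with $\rho+O(1)$ significand bits. Thus, under the assumptions of Theorem 4.1 and with an optimal ordering, adapting the precision entry by entry saves at most a constant factor over a well-chosen uniform precision.

## 5. Conclusion

We have determined, up to constants, how sparse an approximate Cholesky factor of the grid diffusion matrix (1.1) can be. The result covers every accuracy $\varepsilon\le1/2$ in two and three dimensions, and polynomially small $\varepsilon$ in higher dimensions. In each case the classical formula survives, with the separator size $R^{d-1}$ replaced by $\min\{R^{d-1},R^{d-2}\log^2(1/\varepsilon)\}$. For $d\le3$ and $\varepsilon_a\le n^{-4}$, the same ordering also minimizes the order of the number of bits stored by adaptive precision IC.

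Several questions remain. We have not optimized the constants or tested Algorithm 2.1, so experiments are needed to find the problem sizes at which it pays off. The upper bound allows off-diagonal entries of either sign, whereas the lower bound relies on nonnegative Green's functions. Extending the latter to elasticity or to higher-order operators would require control of cancellation. Finally, for $d\ge5$, the exact power of $1/\varepsilon$ in the fill per unknown as $m\to\infty$ is not determined by our results.
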